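# Multioptima of a Convex Functional and Exchange of Subgradients

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Two points, taken from two convex sets in a normed space, can be mutually nearest without realizing the distance between the sets. Pai [9] showed that this is impossible exactly when the space is smooth. The linear counterpart is James's theorem on the additivity of orthogonality [7]. In [10] Pai studied the same phenomenon for a convex functional $F$ on a product $X=\prod_{i=1}^n X_i$ of locally convex spaces. We describe his problem in a form that allows several variables to move at once.

Let $K=\prod K_i$ be a product of convex sets, and let $F$ be finite at $\bar x\in K$. For $S\subset N=\{1,\dots,n\}$, call $\bar x$ *$S$-optimal* on $K$ if $F(\bar x)\le F(x)$ for all $x\in K$ with $x_i=\bar x_i$ for $i\notin S$. Call $\bar x$ a *$k$-multioptimum* ($k\ge1$) if it is $S$-optimal whenever $|S|\le k$, and an *optimum* if it is $N$-optimal. Pai's multioptima are the $1$-multioptima. The property of $F$ at $\bar x$ that concerns us is:

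$(M_k)$ On every product of convex sets on which $\bar x$ is a $k$-multioptimum, it is an optimum.

Suppose that $F$ is continuous at $\bar x$, and let $C_i$ be its partial subdifferential in the $i$th variable. The main result of [10] (Theorems 2.2 and 2.3) says that the formula

$$\partial F(\bar x)=C_1\times\dots\times C_n \tag{1.1}$$

is sufficient for $(M_1)$, and that it is necessary provided $0\notin\partial F(\bar x)$ and

$$\partial F(\bar x)\cap\prod_{i=1}^n\lambda_iC_i=\varnothing\quad\text{for all }\lambda\in(0,\infty)^n,\ \lambda\ne(1,\dots,1). \tag{1.2}$$

The proviso is severe. For scalar variables, (1.2) already forces $F$ to be differentiable at $\bar x$.

Tseng [11] later called $F$ *regular* at $\bar x$ if its derivative in a direction is nonnegative whenever its derivatives along the $n$ components of that direction are. For convex $F$ this restates $(M_1)$, as one sees by taking the $K_i$ to be segments. He verified regularity for sums of a differentiable and a separable function. Moves of several variables were used by Tseng and Yun [12] for linearly constrained problems, and by Bauso and Pesenti [2], who gave sufficient conditions for binary problems. Dlask and Werner [6] found a class of linear programs in which a strengthened form of coordinatewise optimality implies optimality. We seek conditions that are both necessary and sufficient.

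QUESTION 1. When does a functional of the form $f(x_1+\dots+x_n)$ have $(M_k)$?

QUESTION 2. Which property of $\partial F(\bar x)$ is equivalent to $(M_k)$ for a general $F$?

Pai's two questions are the cases $n=2$, $k=1$ and $k=1$, respectively.

Our main result, Theorem 2.2, answers Question 2 for every $k$. It applies when $F$ is continuous at $\bar x$, or is such a functional restricted by finitely many continuous linear constraints, and it needs neither (1.2) nor $0\notin\partial F(\bar x)$. The answer is the following exchange property.

> *Take any $k+1$ subgradients and, for each $i$, discard one of their $i$th components. Then there is a subgradient whose $i$th component is, for each $i$, a nonnegative combination of the $k$ that remain.*

For unrestricted closed convex functionals, we show that no criterion in terms of $\partial F(\bar x)$ exists.

Section 2 also shows that, with convex combinations in place of nonnegative ones, the exchange property characterizes the validity of $(M_k)$ for all linear perturbations of $F$. For $k=1$ and continuous $F$, this is exactly (1.1). Section 3 answers Question 1 at points of continuity. Section 4 treats points of continuity in normed spaces, where it bounds the error of a $k$-multioptimum by the defect in the convex exchange property. The best constant in this bound is found exactly for $k=1$. For general $k$ it is $\log(n/k)/\log(1+1/k)$, up to an additive term smaller than $k$. Section 5 contains two applications.

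The passage from $k+1$ points to arbitrarily many constraints is a known combinatorial device. It underlies the Berge–Duchet theorem on Helly hypergraphs [3] and the Baker–Pixley theorem [1], and it goes back to Radon's proof of Helly's theorem (see [4]).

Scalars are real; for complex spaces, take real parts of the pairings. Each $X_i$ is in separating duality with a space $Y_i$ and carries a compatible locally convex topology. We put $Y=\prod Y_i$ and $\langle x,y\rangle=\sum\langle x_i,y_i\rangle$, and we give $Y$ the topology $\sigma(Y,X)$. The proper convex functionals $X\to\mathbb R\cup\{+\infty\}$ form the class $\operatorname{conv}(X)$. We write $\chi_P$ for the indicator function of $P$, $\operatorname{co}A$ for the convex hull of $A$, and $\operatorname{cone}A$ for the set of nonnegative combinations of elements of $A$, including $0$. The one-sided directional derivative is $F'(\bar x;h)$. For $h\in X$, $t\in\mathbb R^n$ and $z\in Y$, set

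$$t\cdot h=(t_1h_1,\dots,t_nh_n),\qquad K(h)=\prod_{i=1}^n\bigl(\bar x_i+[0,1]h_i\bigr),\qquad F_z=F-\langle\cdot,z\rangle .$$

We use two standard facts [13, Chapter 2]. If $G\in\operatorname{conv}(X)$ is finite and continuous at $\bar x$, then $\partial G(\bar x)$ is a nonempty compact convex set with support function $G'(\bar x;\cdot)$. Moreover, $\partial(G+G_1)(\bar x)=\partial G(\bar x)+\partial G_1(\bar x)$ for every $G_1\in\operatorname{conv}(X)$ finite at $\bar x$.

## 2. Characterization of the Property $(M_k)$ in Question 2

Throughout, $C=\partial F(\bar x)$. Our hypothesis is:

(H) $F=G+\chi_P$, where $G\in\operatorname{conv}(X)$ is finite and continuous at $\bar x$, and $P\ni\bar x$ is an intersection of finitely many closed half-spaces (possibly $P=X$).

Under (H), $C=\partial G(\bar x)+Q$, where $Q$ is the cone generated by the outer normals of the constraints active at $\bar x$. Furthermore,

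$$F'(\bar x;h)=\sup_{y\in C}\langle h,y\rangle\qquad(h\in X). \tag{2.1}$$

Indeed, both sides equal $G'(\bar x;h)$ if $h$ is nonpositive on $Q$, and both are $+\infty$ otherwise.

**LEMMA 2.1.** *Assume* (H).

(a) *The point $\bar x$ is $S$-optimal on $K(h)$ if and only if some $y\in C$ satisfies $\langle h_i,y_i\rangle\ge0$ for all $i\in S$.*

(b) *If $R\subset Y$ is a nonempty polytope or a finitely generated cone, and $C\cap R=\varnothing$, then $F'(\bar x;h)<\inf_{z\in R}\langle h,z\rangle$ for some $h\in X$.*

*Proof.* Sufficiency in (a) follows from the subgradient inequality. For necessity, let $Ty=(\langle h_i,y_i\rangle)_{i\in S}$. The convex set $T(C)-\mathbb R_+^S$ is closed, being the sum of a compact set and a finitely generated cone. If it misses $0$, some $t\in\mathbb R^S$ has a negative supremum on it, and necessarily $t\ge0$. Extend $t$ by zeros. Then (2.1) gives $F'(\bar x;t\cdot h)<0$, so $\bar x$ is not $S$-optimal.

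In (b), the convex set $C-R$ is closed for the same reason. Separate it strictly from $0$ and use (2.1). ∎

By a *$k$-system* we mean elements $y^0,\dots,y^k$ of $C$, not necessarily distinct, together with a map $j:N\to\{0,\dots,k\}$. It determines the sets

$$A_i=\{y_i^l: l\ne j(i)\}\subset Y_i .$$

If $|S|\le k$, some index $l$ lies outside $j(S)$. Hence

$$\text{for each }S\text{ with }|S|\le k,\text{ some }y\in C\text{ has }y_i\in A_i\text{ for all }i\in S. \tag{2.2}$$

**THEOREM 2.2.** *Let $F\in\operatorname{conv}(X)$ be finite at $\bar x$, and let $k\ge1$. Then* (i) *and* (ii) *below are equivalent. Under* (H), *all three statements are equivalent.*

(i) *$F$ has $(M_k)$ at $\bar x$.*

(ii) *The implication in $(M_k)$ holds whenever each $K_i$ is a point or a line.*

(iii) *For every $k$-system,*

$$\partial F(\bar x)\cap\prod_{i=1}^n\operatorname{cone}A_i\ne\varnothing. \tag{2.3}$$

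*Proof.* Clearly (i) implies (ii).

(ii) ⇒ (i). Suppose that $\bar x$ is a $k$-multioptimum on $K$, but $F(x)<F(\bar x)$ for some $x\in K$. Put $h=x-\bar x$ and

$$D=\{t\in\mathbb R^n: F'(\bar x;t\cdot h)<0\}.$$

This set consists of the positive multiples of the convex set $\{t:F(\bar x+t\cdot h)<F(\bar x)\}$. It is therefore convex, and it contains $(1,\dots,1)$. Choose $t\in D\cap\mathbb R^n_+$ whose support $S$ has least cardinality. Since $K(h)\subset K$, we have $|S|>k$.

Let $L_i=\bar x_i+\mathbb Rh_i$ for $i\in S$, and $L_i=\{\bar x_i\}$ otherwise. Then $\bar x$ is not an optimum on $\prod L_i$. By (ii), some $u\in D$ is supported on at most $k$ elements of $S$. On the segment from $t$ to $u$, take the first point at which a coordinate indexed by $S$ vanishes. This point lies in $D\cap\mathbb R_+^n$ and has smaller support than $t$, a contradiction.

Now assume (H).

(i) ⇒ (iii). Suppose that (2.3) fails for some $k$-system, and apply Lemma 2.1(b) to $R=\prod\operatorname{cone}A_i$. The resulting $h$ is bounded below on the cone $R$, so its infimum there is $0$. Thus $F'(\bar x;h)<0$, while $h_i$ is nonnegative on $A_i$ for every $i$. By (2.2) and Lemma 2.1(a), $\bar x$ is a $k$-multioptimum on $K(h)$. It is not an optimum there.

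(iii) ⇒ (i). Let $\bar x$ be a $k$-multioptimum on $K$, let $x\in K$, and put $h=x-\bar x$. We prove by induction on $|S|$ that some $y\in C$ satisfies

$$\langle h_i,y_i\rangle\ge0\qquad(i\in S). \tag{2.4}$$

For $|S|\le k$ this is Lemma 2.1(a). For $|S|>k$, choose $j:N\to\{0,\dots,k\}$ mapping $S$ onto $\{0,\dots,k\}$. Each set $S\setminus j^{-1}(l)$ is smaller than $S$, so there is $y^l\in C$ satisfying (2.4) on that set. For the resulting $k$-system, $h_i$ is nonnegative on $A_i$ whenever $i\in S$. Any element of the intersection (2.3) therefore satisfies (2.4).

Taking $S=N$, we obtain $F(x)-F(\bar x)\ge\langle h,y\rangle\ge0$. ∎

For $k=1$ the criterion can be compared directly with (1.1), and it can be reduced to extreme points. Let $F$ be finite and continuous at $\bar x$. Then $C_i$ is the projection of $C$ on $Y_i$, because these two compact convex sets have the same support function. Put $I=\{i:0\in C_i\}$. For $i\notin I$, choose $e_i\in X_i$ positive on $C_i$, and let

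$$B_i=\{z/\langle e_i,z\rangle:z\in C_i\}=\{z\in\operatorname{cone}C_i:\langle e_i,z\rangle=1\}.$$

This set is compact and convex.

**THEOREM 2.3.** *Let $F\in\operatorname{conv}(X)$ be finite and continuous at $\bar x$. The following are equivalent.*

(i) *$F$ has $(M_1)$ at $\bar x$.*

(ii) *For every $z\in\prod C_i$ there are $\lambda_i\ge0$ with $(\lambda_1z_1,\dots,\lambda_nz_n)\in\partial F(\bar x)$.*

(iii) *Such $\lambda_i$ exist whenever $z_i=0$ for $i\in I$ and $z_i$ is an extreme point of $B_i$ for $i\notin I$.*

*Proof.* If (ii) fails for $z$, apply Lemma 2.1(b) to $R=\prod\mathbb R_+z_i$. We obtain $h$ with $F'(\bar x;h)<0$ and $\langle h_i,z_i\rangle\ge0$ for all $i$. Then $\bar x$ is a $1$-multioptimum on $K(h)$ but not an optimum. So (i) implies (ii). Rescaling shows that (ii) implies (iii).

Assume (iii). Let $\bar x$ be a $1$-multioptimum on $K$, let $x\in K$, and put $h=x-\bar x$. For $i\notin I$, Lemma 2.1(a) shows that the maximum of $h_i$ on $B_i$ is nonnegative. By the Krein–Milman theorem it is attained at an extreme point $z_i$. Put $z_i=0$ for $i\in I$. The subgradient supplied by (iii) gives $F(x)-F(\bar x)\ge\sum\lambda_i\langle h_i,z_i\rangle\ge0$. ∎

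*Remarks.* (1) Condition (1.2) prevents $C_i$ from containing both $z$ and $\mu z$ with $0<\mu\ne1$. Indeed, an element of $C$ with $i$th component $z$ would violate (1.2), with $\lambda_i=1/\mu$ and the other factors equal to $1$. In particular $0\notin C_i$. Under (1.2), all the $\lambda_i$ in (ii) must therefore equal $1$, and we recover Pai's theorem.

(2) In general the multipliers are needed. For arbitrary numbers $t_{ab}>0$, let

$$F(u,v)=\max_{a,b}\,(u_a+t_{ab}v_b)\qquad(u\in\mathbb R^p,\ v\in\mathbb R^q).$$

At the origin, $C=\operatorname{co}\{(\varepsilon_a,t_{ab}\varepsilon_b)\}$, where the $\varepsilon$'s are the unit coordinate vectors. Condition (iii) always holds. But (1.1) requires $(\varepsilon_a,t_{a'b}\varepsilon_b)\in C$ for all $a,a',b$, which forces $t_{ab}$ to be independent of $a$.

(3) Some hypothesis such as (H) is unavoidable. On $\mathbb R\times\mathbb R$, the closed convex functionals

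$$x_1+\chi_{\{x_2\ge0\}}\qquad\text{and}\qquad x_1+\chi_{\{x_2\ge x_1^2\}}$$

have the same subdifferential $\{1\}\times(-\infty,0]$ at the origin. The first is separable, so it has $(M_1)$. For the second, the origin is a $1$-multioptimum on $\mathbb R^2$ but not an optimum.

The next theorem identifies the property that (1.1) does characterize, and extends it to every $k$.

**THEOREM 2.4.** *Under* (H), *the following are equivalent.*

(i) *$F_z$ has $(M_k)$ at $\bar x$ for every $z\in Y$.*

(ii) *For every $k$-system,*

$$\partial F(\bar x)\cap\prod_{i=1}^n\operatorname{co}A_i\ne\varnothing. \tag{2.5}$$

(iii) *The functional $\Phi(x)=F(x)+G_0(x)+\sum f_i(x_i)$ has $(M_k)$ at $\bar x$ whenever $G_0\in\operatorname{conv}(X)$ is finite, continuous and Gâteaux differentiable at $\bar x$, and each $f_i\in\operatorname{conv}(X_i)$ is finite at $\bar x_i$.*

*For $k=1$, these conditions hold if and only if $C$ is the product of its projections. For $k=2$ and $X_1=\dots=X_n=\mathbb R$, they hold if and only if $C$ contains the coordinatewise median of any three of its points.*

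*Proof.* Condition (ii) is invariant under translation of $C$, and (2.5) implies (2.3). So (ii) implies (i) by Theorem 2.2.

If (2.5) fails, apply Lemma 2.1(b) to $R=\prod\operatorname{co}A_i$, and let $z$ minimize the resulting $h$ on $R$. Then $F_z'(\bar x;h)<0$, and $\langle h_i,a-z_i\rangle\ge0$ for all $a\in A_i$. By (2.2) and Lemma 2.1(a), $\bar x$ is a $k$-multioptimum for $F_z$ on $K(h)$, though not an optimum. Thus (i) implies (ii).

Clearly (iii) implies (i). Assume (i), and suppose that $\Phi(x)<\Phi(\bar x)$. Put $h=x-\bar x$. It suffices to show that $\bar x$ is not a $k$-multioptimum for $\Phi$ on $K(h)$. Let $g$ be the gradient of $G_0$ at $\bar x$, and set

$$\alpha_i=\langle h_i,g_i\rangle+f_i'(\bar x_i;h_i)\in[-\infty,\infty).$$

The derivative $F'(\bar x;h)$ is finite, and $F'(\bar x;h)+\sum\alpha_i<0$. Choose real numbers $\beta_i$, equal to $\alpha_i$ whenever $\alpha_i$ is finite, such that $F'(\bar x;h)+\sum\beta_i<0$. Since $\beta_i=0$ when $h_i=0$, there is $z\in Y$ with $\langle h_i,z_i\rangle=-\beta_i$ for all $i$.

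Now $\bar x$ is not an optimum for $F_z$ on $K(h)$. By (i), there is $t\ge0$ with at most $k$ nonzero coordinates such that $F'(\bar x;t\cdot h)+\sum t_i\beta_i<0$. Hence

$$\Phi'(\bar x;t\cdot h)=F'(\bar x;t\cdot h)+\sum_{t_i>0}t_i\alpha_i<0,$$

which proves (iii).

For $k=1$, (ii) says that $C$ contains every vector obtained by selecting each component from one of two given elements of $C$. By iteration, this is equivalent to $C$ being the product of its projections.

Finally, let $k=2$ and let the variables be scalar. The median of three numbers lies between any two of them, so closure under medians implies (ii). Conversely, assume (ii), and let $\mu$ be the coordinatewise median of $y^0,y^1,y^2\in C$.

Fix two coordinates $i,i'$ and real numbers $a,b$. At most one $l$ has $a(y^l_i-\mu_i)>0$, and at most one has $b(y^l_{i'}-\mu_{i'})>0$. So no line strictly separates $(\mu_i,\mu_{i'})$ from the three points $(y^l_i,y^l_{i'})$. It follows that some point of $C$ agrees with $\mu$ in these two coordinates. Repeat the induction that proved (2.4), with the conditions $y_i=\mu_i$ in place of (2.4) and with (2.5) in place of (2.3). It gives $\mu\in C$. ∎

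## 3. Characterization of the Property $(M_k)$ in Question 1

Radon's argument shows that exchange is automatic when the subdifferential has small dimension.

**LEMMA 3.1.** *If the linear span of $C$ has dimension at most $k$, then* (2.3) *holds for every $k$-system. If the affine hull of $C$ has dimension at most $k-1$, then* (2.5) *holds for every $k$-system.*

*Proof.* In the first case there is a relation $\sum_{l=0}^k\alpha_ly^l=0$ with $a=\sum_{\alpha_l>0}\alpha_l>0$. The point

$$y=\frac1a\sum_{\alpha_l>0}\alpha_ly^l=\frac1a\sum_{\alpha_l<0}(-\alpha_l)y^l$$

belongs to $C$. For each $i$, one of the two sums omits the index $j(i)$, so $y_i\in\operatorname{cone}A_i$. In the second case we can also arrange that $\sum\alpha_l=0$, and then both expressions are convex combinations. ∎

For a functional of a sum, this bound is exact at every point of continuity that is not a minimum point.

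**THEOREM 3.2.** *Let $E$ be a Hausdorff locally convex space, and let $f\in\operatorname{conv}(E)$ be finite and continuous at $\bar w=\bar x_1+\dots+\bar x_n$. Let $r\le\infty$ be the dimension of the linear span of $\partial f(\bar w)$. Then $F(x)=f(x_1+\dots+x_n)$ has $(M_k)$ at $\bar x$ if and only if $0\in\partial f(\bar w)$ or $k\ge\min(n,r)$.*

*Proof.* We have $F'(\bar x;h)=f'(\bar w;\sum h_i)$, so $C=\{(y,\dots,y):y\in\partial f(\bar w)\}$. Sufficiency is trivial if $0\in\partial f(\bar w)$ or $k\ge n$. If $k\ge r$, it follows from Lemma 3.1 and Theorem 2.2.

Suppose that $0\notin\partial f(\bar w)$ and $k<\min(n,r)$. Choose $g\in E$ with $f'(\bar w;g)<0$, and linearly independent $y^1,\dots,y^{k+1}\in\partial f(\bar w)$. For $i\le k$, choose $h_i\in E$ with

$$\langle h_i,y^l\rangle=\delta_{il}\langle g,y^l\rangle\qquad(1\le l\le k+1).$$

Put $h_{k+1}=g-h_1-\dots-h_k$, and $h_i=0$ for $i>k+1$. Then $\langle h_i,y^l\rangle=0$ whenever $i\ne l$. A set $S$ with $|S|\le k$ omits some $l\le k+1$, so Lemma 2.1(a) shows that $\bar x$ is $S$-optimal on $K(h)$. However, $F'(\bar x;h)=f'(\bar w;g)<0$. ∎

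Take $n=2$, $k=1$ and change the sign of the second variable. If $f$ is finite and continuous at $\bar u-\bar v$, we find that $f(u-v)$ has $(M_1)$ at $(\bar u,\bar v)$ exactly when $\partial f(\bar u-\bar v)$ contains the origin or lies on a ray from it. This removes the side conditions on $\partial f$ from [10, Corollary 3.4].

**COROLLARY 3.3.** *Let $E$ be a real normed space, and let $n>k$. The following are equivalent.*

(i) *On every product of $n$ convex subsets of $E$, each $k$-multioptimum of $\|x_1+\dots+x_n\|$ is an optimum.*

(ii) *No nonzero vector of $E$ has $k+1$ linearly independent norming functionals.*

*Proof.* The subdifferential of the norm at $0$ contains $0$. At any other point it is the set of norming functionals, which does not contain $0$. Apply Theorem 3.2. ∎

Condition (ii) says that every unit vector has order of smoothness at most $k$ (cf. [8]). The case $n=2$, $k=1$ is the theorem of [9].

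## 4. The Error of a $k$-Multioptimum in Normed Spaces

Let the $X_i$ be normed spaces and let $Y_i=X_i^*$. We use the norms $\|x\|=\sum\|x_i\|$ and $\|y\|=\max\|y_i\|$. Let $F\in\operatorname{conv}(X)$ be finite and continuous at $\bar x$. The defect in (2.5) is

$$\omega_k=\sup\ \operatorname{dist}\Bigl(C,\ \prod_{i=1}^n\operatorname{co}A_i\Bigr),$$

where the supremum is over all $k$-systems and $\operatorname{dist}$ is the least distance between points of the two sets. This distance is attained, by weak* compactness.

Let $\gamma_k$ be the least $\gamma\ge0$ such that

$$F_z(x)\ge F_z(\bar x)-\gamma\|x-\bar x\|\qquad(x\in K) \tag{4.1}$$

whenever $z\in Y$ and $\bar x$ is a $k$-multioptimum for $F_z$ on a product $K$ of convex sets. Theorem 2.4 says that $\gamma_k=0$ if and only if $\omega_k=0$. We now compare the two numbers.

**THEOREM 4.1.** *Let $n>k\ge1$. In the above setting,*

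$$\omega_k\le\gamma_k\le c(n,k)\,\omega_k,$$

*where the least constant $c(n,k)$ valid for all such spaces and functionals satisfies*

$$\frac{\log(n/k)}{\log(1+1/k)}\le c(n,k)<\frac{\log(n/k)}{\log(1+1/k)}+k. \tag{4.2}$$

*For $k=1$ its exact value is*

$$c(n,1)=q+2-\frac{2^{q+1}}n,\qquad q=\lfloor\log_2n\rfloor. \tag{4.3}$$

*The lower bounds hold already for scalar variables.*

*Proof.* Put $\rho=1+1/k$ and $L=\log(n/k)/\log\rho$. Denote the right side of (4.3) by $\kappa$.

*The inequality $\omega_k\le\gamma_k$.* Fix a $k$-system, let $R=\prod\operatorname{co}A_i$, and suppose that $0<\delta<\operatorname{dist}(C,R)$. If $B$ is the closed unit ball of $Y$, the weak* compact convex sets $C$ and $R+\delta B$ are disjoint. Hence some $h\in X$ satisfies

$$F'(\bar x;h)<\min_{y\in R}\langle h,y\rangle-\delta\|h\|.$$

Let $z\in R$ attain the minimum. As in the proof of Theorem 2.4, $\bar x$ is a $k$-multioptimum for $F_z$ on $K(h)$. Since $F_z'(\bar x;h)<-\delta\|h\|$, we have $\gamma_k\ge\delta$.

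*Upper bounds for $c(n,k)$.* Translating $C$ does not change $\omega_k$, so it suffices to prove (4.1) for $z=0$. Let $\bar x$ be a $k$-multioptimum on $K$, let $x\in K$, and put $h=x-\bar x$. Say that $y\in C$ has *level $a$ at $i$* if

$$\langle h_i,y_i\rangle\ge-a\,\omega_k\|h_i\|.$$

If some $y\in C$ has level $a$ at every $i$, the subgradient inequality gives $F(x)\ge F(\bar x)-a\omega_k\|h\|$. We have two rules for producing such elements.

(A) If $|S|\le k$, some $y\in C$ has level $0$ throughout $S$.

(B) Let $S$ be the disjoint union of $S_0,\dots,S_k$. Suppose that, for each $l$, some $y^l\in C$ has level $a_i$ at every $i\in S\setminus S_l$. Then some $y\in C$ has level $a_i+1$ at every $i\in S$.

Rule (A) is Lemma 2.1(a). For (B), let $j=l$ on $S_l$, and extend $j$ arbitrarily to $N$. For $i\in S$, the functional $h_i$ is at least $-a_i\omega_k\|h_i\|$ on $\operatorname{co}A_i$. It remains to choose $y\in C$ within distance $\omega_k$ of $\prod\operatorname{co}A_i$.

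Define $m_0=n$ and $m_{s+1}=m_s-\lfloor m_s/(k+1)\rfloor$. This sequence decreases strictly until it reaches $k$, and then it is constant. Since $\lfloor m/(k+1)\rfloor\ge(m-k)/(k+1)$, we have

$$m_{s+1}-k\le(m_s-k)/\rho .$$

Thus $m_{\lceil L\rceil}-k\le k(n-k)/n<k$. It follows that $m_w=k$ for $w=\lceil L\rceil+k-1$.

We claim that whenever $|S|\le m_s$ and $0\le s\le w$, some $y\in C$ has level $w-s$ throughout $S$. For $s=w$ this is (A). For $s<w$, enlarge $S$ to size $m_s$ and split it into $k+1$ parts, each of size at least $\lfloor m_s/(k+1)\rfloor$. The complement in $S$ of each part has size at most $m_{s+1}$, so the claim follows by downward induction and (B). The case $s=0$ gives $c(n,k)\le w<L+k$.

Now let $k=1$, and write $n=2^q+r$. Take a binary tree with $2^q-r$ leaves at depth $q$ and $2r$ leaves at depth $q+1$. Its average leaf depth is $q+2r/n=\kappa$. Label the leaves by $N$, and apply (A) at the leaves and (B) at the internal vertices. This gives $y\in C$ whose level at each $i$ is the depth of leaf $i$. Average these elements over all $n!$ labelings. The result lies in $C$ and has level $\kappa$ at every $i$. Hence $c(n,1)\le\kappa$.

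*Lower bounds for $c(n,k)$.* Let $\psi:(-\infty,0]\to(0,1]$ be continuous, convex and strictly increasing, with $\psi(0)=1$ and $\psi(s-1)=\psi(s)/\rho$. For $M>0$, put $\delta=\psi(-M)$ and

$$C=\Bigl\{y\in[-M,0]^n:\ \sum_{i=1}^n(\psi(y_i)-\delta)\le k(1-\delta)\Bigr\}.$$

This set is compact and convex. It is the subdifferential at $\bar x=0$ of $F(x)=\max_{y\in C}\langle x,y\rangle$ on $\mathbb R^n$.

We first show that $\omega_k\le1$. Given a $k$-system, let $z_i=\min A_i$. At least $k$ of the numbers $y_i^0,\dots,y_i^k$ are at least $z_i$, and $\psi-\delta\ge0$ on $[-M,0]$. Therefore

$$\sum_i(\psi(z_i)-\delta)\le\frac1k\sum_{l=0}^k\sum_i(\psi(y^l_i)-\delta)\le\rho\,k(1-\delta).$$

Put $y_i=\max(z_i-1,-M)$. In either case $\psi(y_i)-\delta\le(\psi(z_i)-\delta)/\rho$. So $y\in C$ and $\|y-z\|\le1$, as required.

If $|S|=k$, the vector equal to $0$ on $S$ and to $-M$ elsewhere belongs to $C$. Hence $0$ is a $k$-multioptimum on $[0,1]^n$. On the other hand, Jensen's inequality gives

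$$F(1,\dots,1)\le n\,\psi^{-1}\bigl(\delta+k(1-\delta)/n\bigr).$$

Since $\|(1,\dots,1)\|=n$ and $\omega_k\le1$, we conclude that

$$c(n,k)\ge\gamma_k\ge-\psi^{-1}\bigl(\delta+k(1-\delta)/n\bigr).$$

Letting $M\to\infty$ gives $c(n,k)\ge-\psi^{-1}(k/n)$.

The choice $\psi(s)=\rho^s$ yields $c(n,k)\ge L$. For $k=1$, take instead the piecewise linear function that interpolates $2^s$ at the nonpositive integers. Then $\psi(-q-\theta)=2^{-q}(1-\theta/2)$ for $0\le\theta\le1$. Thus $\psi(-\kappa)=1/n$, and $c(n,1)\ge\kappa$. ∎

*Remarks.* (1) The bounds (4.2) determine $c(n,k)$ asymptotically as $n/k\to\infty$, uniformly in $k$, because $L\ge k\log(n/k)$. We have not determined its exact value for general $k\ge2$.

(2) The number (4.3) also occurs as a sharp constant for approximately convex functions, in the work of Dilworth, Howard and Roberts [5]. For $k=1$, the set $C$ in the lower bound is modeled on Kraft's inequality for binary codes.

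## 5. Applications

### a. *Minimax Problems with Linear Constraints*

Let $g_1,\dots,g_s$ be finite, continuous, Gâteaux differentiable convex functionals on $X$. Let $f_i\in\operatorname{conv}(X_i)$, and let $T:X\to\mathbb R^m$ be continuous and linear. Consider the problem

$$\text{minimize}\quad\max_{1\le r\le s}g_r(x)+\sum_{i=1}^nf_i(x_i)\quad\text{subject to }Tx=b. \tag{5.1}$$

We assume no constraint qualification and no continuity of the $f_i$.

**THEOREM 5.1.** *Let $\bar x$ be feasible for* (5.1), *with finite value. If no feasible change of at most $s+m$ of the variables lowers the value, then $\bar x$ solves* (5.1). *In general the number $s+m$ cannot be reduced.*

*Proof.* The functional $F=\max g_r+\chi_{\{Tx=b\}}$ satisfies (H). Its subdifferential at $\bar x$ is the convex hull of the active gradients plus the range of $T^*$, so it has affine dimension at most $s-1+m$. Apply Lemma 3.1 and Theorem 2.4(iii) with $k=s+m$.

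For the last assertion, minimize $\max(x_1,\dots,x_s)$ on $\mathbb R^{s+m}$ subject to $x_s=x_{s+1}=\dots=x_{s+m}$. Any improvement on the origin changes every variable. ∎

For $s=1$, this is the sparsity principle used by Tseng and Yun [12].

### b. *Minimization in One Variable at a Time*

A *relaxation sequence* in $K=\prod K_i$ is a sequence $(x^m)$ in which $x^{m+1}$ is obtained from $x^m$ by minimizing $F$ in one variable $x_{i_m}\in K_{i_m}$, and in which every index occurs infinitely often among the $i_m$. The minimizers need not be unique, and the gaps between occurrences of an index may be unbounded.

**THEOREM 5.2.** *Let $F$ be finite, continuous and convex on $X$. The following are equivalent.*

(i) *Condition* (ii) *of Theorem 2.3 holds at every point of $X$.*

(ii) *For every product $K$ of nonempty compact convex sets and every relaxation sequence in $K$, we have $F(x^m)\to\min_KF$.*

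*Proof.* If (i) fails at $\bar x$, the proof of Theorem 2.3 provides a compact set $K(h)$ on which $\bar x$ is a $1$-multioptimum but not an optimum. The constant sequence $\bar x$ then violates (ii).

Assume (i), so that $(M_1)$ holds everywhere. The values $F(x^m)$ decrease to a limit $v$, and $F=v$ at every cluster point. Choose a maximal set $S\subset N$ such that some cluster point $u$ is $S$-optimal. This is possible because the empty set qualifies. We must show that $S=N$.

Suppose that $S\ne N$, and take a subnet $x^{m_\alpha}\to u$. Let $p_\alpha\ge m_\alpha$ be the first index with $i_{p_\alpha}\notin S$. After passing to a further subnet, we may assume that $x^{p_\alpha}\to u'$ and that $i_{p_\alpha}$ is a fixed index $i$. The cluster points $u$ and $u'$ agree outside $S$ and have the same value $v$. Hence $u'$ is $S$-optimal.

For $\xi\in K_i$, replacing the $i$th component of $x^{p_\alpha}$ by $\xi$ gives a value at least $F(x^{p_\alpha+1})\ge v$. Passing to the limit, we see that $u'$ is also $\{i\}$-optimal. Now apply $(M_1)$ at $u'$, with $K_l$ replaced by $\{u'_l\}$ for $l\notin S\cup\{i\}$. It shows that $u'$ is $(S\cup\{i\})$-optimal, contrary to the choice of $S$. ∎

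In finite dimensions and with bounded gaps, convergence under regularity is due to Tseng [11].
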